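\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title[The PAC-Bayesian sums have no closed form]{The combinatorial sums of PAC-Bayesian machine learning have no closed form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Lacasse's identity, Abel sums, Ramanujan's $Q$-function, differential transcendence.}

\begin{abstract}
Younsi and Lacasse simplified the sums $\xi(m)$ and $\xi_2(m)$ that occur in PAC-Bayes bounds and proved that $\xi_2(m)=\xi(m)+m$. We show that every closed form misses $\xi(m)$ by at least a negative power of $m$, that no rational recursion with finitely many registers computes $\xi$, and that Lacasse's identity generates all polynomial relations between the two sums. We also determine which of Abel's binomial sums have a closed form. The proofs rest on an analogue of H\"older's theorem for the incomplete gamma function along lines.
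\end{abstract}

\maketitle

\section{Combinatorial sums in PAC-Bayes bounds.}

A PAC-Bayes theorem bounds the average risk of the voters in a majority vote in terms of their performance on $m$ training examples. The bound of \cite{GLL} contains the logarithm of a combinatorial sum $\xi(m)$. Its two-dimensional version, which treats pairs of voters, contains a second sum $\xi_2(m)$; see \cite{GLLMR}. These are the cases $k=1$ and $k=2$ of
$$\xi_k(m):=\sum_{j_0+\dots+j_k=m}\frac{m!}{j_0!\cdots j_k!}\prod_{i=0}^k\Big(\frac{j_i}{m}\Big)^{j_i}\qquad(m\in\N),$$
where $\N=\{1,2,\dots\}$ and $0^0=1$.

Younsi and Lacasse \cite{YL} give Younsi's proof of the formulas
\begin{equation}\label{YLeq}
\xi(m)=\sum_{k=0}^m\frac{m!}{(m-k)!\,m^k},\qquad \xi_2(m)=\xi(m)+m,
\end{equation}
and point out their use in computing the bounds. The second formula was conjectured by Lacasse, and other proofs appear in \cite{CPY}, \cite{GES}, \cite{PRO}. The first says that $\xi-1$ is Ramanujan's $Q$-function \cite{FGKP}, \cite{PRO}. The proof in \cite{YL} uses evaluations from \cite{RIO} of Hurwitz's multinomial sums
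$$B_m(x_1,\dots,x_n;p_1,\dots,p_n):=\sum_{k_1+\dots+k_n=m}\frac{m!}{k_1!\cdots k_n!}\prod_{j=1}^n(x_j+k_j)^{k_j+p_j}$$
and of Abel's binomial sums $A_m(x,y;p,q)$, which are the case $n=2$. Here $p_j\in\Z$ and $x_j\in\R$. We call $x_j$ \emph{admissible} if no negative power of zero occurs, that is, if $p_j\ge0$ or $x_j\notin\{0,-1,\dots,p_j+1\}$.

The sum in \eqref{YLeq} still has $m+1$ terms. One might hope to do better with a closed form, a recurrence in $m$, a doubling formula, or a second identity between $\xi$ and $\xi_2$. We show that none of these exists.

\section{A lower bound for closed forms.}

We identify two functions of a real variable $z$ if they agree for all large $z$. A \emph{closed form} is a real function obtained from the real constants, $z$, and the functions $\Gamma(\alpha z+\beta)$ with $\alpha>0$, $\beta\in\R$, by finitely many arithmetic operations, exponentials, logarithms, derivatives and antiderivatives, each defined for all large $z$. Let $\cE$ be the set of closed forms. We will see that it is a field. A sequence \emph{has a closed form} if it agrees with an element of $\cE$ at all large integers. Examples are $m^m$, $m!$, $\binom{2m}{m}$ and the harmonic numbers.

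For a polynomial $F$ with coefficients in $\cE$, let $F(m;\cdot)$ be the real polynomial obtained by setting $z=m$, and let $\|F(m)\|$ be the largest absolute value of its coefficients.

\begin{theorem}\label{thmA}
Let $(a_1,b_1),\dots,(a_r,b_r)\in\N\times\Z$ be distinct, and let $F\in\cE[Y_1,\dots,Y_r]$ be nonzero. There is an $N$ such that, for all large $m$,
$$\big|F\big(m;\xi(a_1m+b_1),\dots,\xi(a_rm+b_r)\big)\big|\ge m^{-N}\|F(m)\|.$$
In particular, for each closed form $f$ there is an $N$ with $|\xi(m)-f(m)|\ge m^{-N}$ for all large $m$.
\end{theorem}

A similar bound holds for recursions that carry auxiliary registers.

\begin{theorem}\label{thmB}
Let $\tau(m)=am+b$, where $(a,b)\in\N\times\Z$ and $(a,b)\ne(1,0)$. Suppose that $y:\N\to\R^d$ satisfies
$$y(\tau(m))=\Phi(m;y(m))$$
for all large $m$, where each component of $\Phi$ is a quotient of polynomials over $\cE$ whose denominator does not vanish at $(m;y(m))$. There is an $N$ such that, for all large $m$,
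$$\max_{0\le t\le d}\big|y_1(\tau^t(m))-\xi(\tau^t(m))\big|\ge m^{-N}.$$
\end{theorem}

For $\tau(m)=m+1$, this covers all rational expressions in closed forms, holonomic sequences, and their nested indefinite sums and products. For $\tau(m)=2m$, it covers algorithms modelled on repeated squaring.

The same method decides which of the sums of Abel and Hurwitz can be evaluated.

\begin{theorem}\label{thmC}
Let $n\ge2$.
\begin{enumerate}[\rm(a)]
\item For any admissible $x$ and $y$, the sum $A_m(x,y;p,q)$ has a closed form if and only if $p+q<0$.
\item The sum $B_m(x_1,\dots,x_n;p_1,\dots,p_n)$ has a closed form for every admissible $x_1,\dots,x_n$ if and only if $p_i+p_j<0$ for all $i\ne j$.
\item The sum $B_m(x_1,\dots,x_n;0,\dots,0)$ has a closed form if and only if $n=3$ and $x_1+x_2+x_3=1$.
\item For $1\le k<l$ and $c\in\R$, the sequence $\xi_l-c\,\xi_k$ has a closed form if and only if $(k,l,c)=(1,2,1)$.
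\end{enumerate}
\end{theorem}

The closest earlier results that we know of concern linear recurrences. Gerhold \cite{GER} proved that $m^m$ is not holonomic. Mononen and Myllym\"aki \cite{MM} showed that there is no general homogeneous linear recurrence in the sample size for the multinomial sums, although there is one in $k$ \cite{KM}. Theorems \ref{thmA} and \ref{thmB} allow nonlinear relations, transcendental coefficients and small errors.

Evaluations and recurrences for Abel sums are studied in \cite{RIO}, \cite{KAL}, \cite{KZ}. We claim no novelty for the evaluations in Theorem \ref{thmC}; the contribution is that there are no others.

Our main tool, Lemma \ref{lemD}, is in the tradition of H\"older's theorem \cite{HOL} that $\Gamma$ satisfies no algebraic differential equation. For the incomplete gamma function of two independent variables, such a theorem was proved in \cite{JRR}, and by Galois theory in \cite{ARR}. We need to restrict that function to lines, to treat several lines at once, and to allow $\Gamma$ in the coefficients.

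\section{Proof of Theorems \ref{thmA} and \ref{thmB}}

\subsection{An analytic formulation.}

For $x\in\R$ and large $z$, put
$$I_x(z):=\int_0^\infty(1+u)^ze^{-(z+x)u}\,du,\qquad U_x(z):=(z+x)I_x(z).$$
Expanding $(1+u)^m$ gives
\begin{equation}\label{Usum}
U_x(m)=\sum_{k=0}^m\frac{m!}{(m-k)!\,(m+x)^k},
\end{equation}
so $U_0(m)=\xi(m)$ by \eqref{YLeq}.

\begin{lemma}\label{lemU}
The set $\cE$ is a field, and its nonzero elements do not vanish for large $z$. Let $V_j(z)=U_{x_j}(a_jz+b_j)$ for $1\le j\le r$, where $a_j\in\N$, $b_j\in\Z$, $x_j\in\R$, and the pairs $(a_j,x_j+b_j)$ are distinct. For each nonzero $F\in\cE[Y_1,\dots,Y_r]$ there is an $N$ such that, for all large $z$,
$$|F(z;V_1(z),\dots,V_r(z))|\ge z^{-N}\|F(z)\|.$$
\end{lemma}

Theorem \ref{thmA} is the case $x_1=\dots=x_r=0$. We deduce Theorem \ref{thmB} before proving the lemma.

\begin{proof}[Proof of Theorem \ref{thmB}]
By induction on the construction of a closed form, $\cE$ is stable under $z\mapsto az+b$. Substitute the recursion into itself and clear denominators. For each $t\ge0$, this gives $g_t,h_t\in\cE[Y_1,\dots,Y_d]$ such that, for all large $m$,
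$$h_t(m;y(m))\ne0,\qquad y_1(\tau^t(m))=\frac{g_t(m;y(m))}{h_t(m;y(m))}.$$
The $d+1$ rational functions $g_0/h_0,\dots,g_d/h_d$ in $d$ variables are algebraically dependent over $\cE$. Hence some nonzero polynomial $F$ over $\cE$ satisfies
$$F\big(m;y_1(m),\dots,y_1(\tau^d(m))\big)=0$$
for all large $m$.

Let $\varepsilon(m)$ be the maximum in the theorem; we need only consider $m$ with $\varepsilon(m)\le1$. Since $0\le\xi(j)\le j+1$, the mean value theorem gives a constant $C$ such that, for large $m$,
$$\big|F\big(m;\xi(m),\dots,\xi(\tau^d(m))\big)\big|\le\varepsilon(m)\,m^C\|F(m)\|.$$
The affine maps $\tau^0,\dots,\tau^d$ are distinct, so Theorem \ref{thmA} yields $\varepsilon(m)\ge m^{-N-C}$.
\end{proof}

\subsection{A field of Laplace integrals.}

Let $\mathcal A$ be the space of real-analytic functions $\psi:\R\to\R$ with $|\psi(w)|\le Ce^{Cw^2}$ for some $C$. For $\psi\in\mathcal A$, put
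$$L\psi(z):=\int_0^\infty e^{-zw^2}\psi(w)\,dw,\qquad\psi^*(w):=-\psi(-w).$$
If $\psi\ne0$, then $\psi(w)\sim cw^k$ at $0$ for some $c\neq0$ and $k\ge0$. Laplace's method gives
\begin{equation}\label{watson}
L\psi(z)\sim\frac c2\,\Gamma\Big(\frac{k+1}2\Big)z^{-(k+1)/2}\qquad(z\to\infty).
\end{equation}
Thus $L$ is injective, and $\sigma(L\psi):=L\psi^*$ is a well-defined involution.

The space $L\mathcal A$ is closed under products, derivatives and affine substitutions. Indeed, polar coordinates give $L\psi_1\cdot L\psi_2=L\psi_3$, where
$$\psi_3(w)=w\int_0^{\pi/2}\psi_1(w\cos\theta)\,\psi_2(w\sin\theta)\,d\theta$$
belongs to $\mathcal A$. Also $(L\psi)'=L(-w^2\psi)$, and for $\alpha>0$,
$$(L\psi)(\alpha z+\beta)=L\big(\alpha^{-1/2}e^{-\beta w^2/\alpha}\psi(\alpha^{-1/2}w)\big)(z).$$
These formulas show that $\sigma$ respects all three operations.

By \eqref{watson}, the ring $L\mathcal A$ has no zero divisors. Let $\cF$ be its field of fractions. It is closed under differentiation, and each of its nonzero elements is asymptotic to some $cz^\lambda$ with $c\ne0$. The map $\sigma$ extends to an automorphism of $\cF$ that commutes with differentiation and affine substitutions. On asymptotic expansions it changes the sign of $\sqrt z$, so it is the formal monodromy of differential Galois theory \cite{VPS}.

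We have $1/z=L(2w)$. For $\Psi:=(\log\Gamma)''$, we have
$$\Psi(z)=\int_0^\infty\frac{s\,e^{-zs}}{1-e^{-s}}\,ds=L\Big(\frac{2w^3}{1-e^{-w^2}}\Big)(z).$$
Both kernels are odd. Let $K\subset\cF$ be the differential field generated by $\R$, $z$ and all the $\Psi(\alpha z+\beta)$ with $\alpha>0$. Then \emph{every element of $K$ is fixed by $\sigma$ and extends meromorphically to $\C$.}

To place $I_x$ in $\cF$, we use the classical change of variable
\begin{equation}\label{change}
u-\log(1+u)=w^2,\qquad\operatorname{sgn}u=\operatorname{sgn}w.
\end{equation}
It defines a real-analytic diffeomorphism $u:\R\to(-1,\infty)$ with $u=O(1+w^2)$ and $u'=2w(1+u)/u=O(1+|w|)$. Hence $e^{-xu}u'\in\mathcal A$ and $I_x=L(e^{-xu}u')$. Moreover $\sigma I_x=-J_x$, where
$$J_x(z):=\int_{-1}^0(1+u)^ze^{-(z+x)u}\,du=e^{z+x}\int_0^1v^ze^{-(z+x)v}\,dv.$$
The sum of the two integrals is the closed form
\begin{equation}\label{Geq}
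G_x:=I_x+J_x=e^{z+x}(z+x)^{-z-1}\Gamma(z+1).
\end{equation}

Put $P_x:=J_x/G_x\in\cF$. This is the regularized incomplete gamma function at $(z+1,z+x)$. Since $\sigma J_x=-I_x$ and $\sigma G_x=-G_x$, we have
\begin{equation}\label{reflect}
\sigma P_x=1-P_x.
\end{equation}
Expanding the exponential in the last integral for $J_x$ gives
\begin{equation}\label{branch}
P_x(z)=(z+x)^{z+1}g_x(z),\qquad g_x(z):=\frac1{\Gamma(z+1)}\sum_{k\ge0}\frac{(-z-x)^k}{k!\,(z+k+1)}.
\end{equation}
The function $g_x$ is entire, because the zeros of $1/\Gamma(z+1)$ cancel the poles of the series.

A family is \emph{differentially independent} over a differential field if its members and all their derivatives are algebraically independent over that field. A single element that is not differentially independent is \emph{differentially algebraic}.

\begin{lemma}\label{lemD}
If $(a_1,x_1),\dots,(a_r,x_r)\in\N\times\R$ are distinct, then the functions $P_{x_1}(a_1z),\dots,P_{x_r}(a_rz)$ are differentially independent over $K$.
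\end{lemma}

\subsection{Proof of Lemma \ref{lemU}.}

We assume Lemma \ref{lemD} and use two standard facts.

\begin{enumerate}[(i)]
\item Let $k\subset k_1$ be differential fields of characteristic zero. The elements of $k_1$ that are differentially algebraic over $k$ form a differential field $k'$. Every element of $k_1$ that is differentially algebraic over $k'$ lies in $k'$. A family in $k_1$ that is differentially independent over $k$ remains so over $k'$. See \cite[Chapter II]{KOL}.
\item A \emph{Hardy field} is a field of germs of real functions at $+\infty$ that is closed under differentiation. Each of its elements has eventually constant sign and a limit in $[-\infty,\infty]$. Every Hardy field containing $\R$ lies in a Hardy field closed under exponentials, logarithms of positive elements, and antiderivatives. See \cite{ROS}.
\end{enumerate}

\begin{proof}
The field $\cF$ is a Hardy field. Choose an extension $\cH$ as in (ii), and let $K'$ consist of the elements of $\cH$ that are differentially algebraic over $K$.

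By \eqref{Geq}, each $\Gamma(\alpha z+\beta)$ lies in $\cH$. It lies in $K'$ because the second derivative of its logarithm lies in $K$. By (i), $K'$ is closed under all the operations that define closed forms. Hence $\cE\subset K'\subset\cH$, which proves the first assertion.

Integration by parts gives
$$U_x(z+1)=1+\frac{z+1}{z+x+1}\,U_{x+1}(z).$$
Apply this $|b_j|$ times, forwards or backwards, and use $U_x=(z+x)G_x(1-P_x)$. We obtain
$$V_j=\lambda_j+\mu_jP_{x_j+b_j}(a_jz),\qquad\lambda_j,\mu_j\in\cE,\quad\mu_j\ne0.$$
By Lemma \ref{lemD} and (i), the $V_j$ are differentially independent over $K'$, and hence over $K$.

To turn independence into a lower bound, define
$$\cO:=\{f\in\cH:f=O(z^N)\text{ for some }N\},\qquad\mathfrak m:=\{f\in\cH:f=O(z^{-N})\text{ for all }N\}.$$
If $f\in\cH$ and $f=o(z^N)$ with $N\ne0$, then $f'/(Nz^{N-1})$ has a limit, which must be $0$ by l'H\^opital's rule. So the ring $\cO$ and its ideal $\mathfrak m$ are closed under differentiation. If $f\notin\mathfrak m$, then $|f|\ge z^{-N}$ eventually for some $N$, since each $|f|-z^{-N}$ has eventually constant sign. Therefore $\cO/\mathfrak m$ is a differential field. We denote reduction modulo $\mathfrak m$ by a bar.

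By \eqref{watson}, $\cF\subset\cO$ and reduction is injective on $\cF$. Since $K$ and the $V_j$ lie in $\cF$, the $\bar V_j$ are differentially independent over $\bar K$.

Divide $F$ by a coefficient whose absolute value is eventually the largest. Now $\|F(z)\|=1$ for large $z$, one coefficient equals $1$, and all coefficients lie in $\cE\cap\cO$. Each coefficient satisfies a nonzero differential polynomial over $K$, so its reduction is differentially algebraic over $\bar K$. Applying (i) in $\cO/\mathfrak m$ gives $\bar F(\bar V_1,\dots,\bar V_r)\ne0$. Thus $F(z;V_1,\dots,V_r)\notin\mathfrak m$, which is the required bound.
\end{proof}

\subsection{Proof of Lemma \ref{lemD}.}

Equations \eqref{reflect} and \eqref{branch} give two kinds of symmetry of the differential relations among our functions. Their commutators are translations, and there are so many of these that every relation must be trivial.

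\begin{proof}
Consider the ring of finite sums $\sum_kf_ke^{2\pi ikz}$ with $k\in\Z$ and $f_k\in\cF+i\cF$. The $f_k$ are determined by the sum. Otherwise, dividing a vanishing sum by the largest power of $z$ in the asymptotics of its coefficients would give a nonzero trigonometric polynomial that tends to $0$. So $\sigma$ extends to an automorphism of this ring that fixes $i$ and $e^{2\pi iz}$ and commutes with differentiation.

Let $\mathcal S$ be the subring in which all $f_k\in K+iK$. It is closed under differentiation, and its elements are fixed by $\sigma$ and meromorphic on $\C$.

Write $P=(P_{x_j}(a_jz))_{j\le r}$ and $\mathbf 1=(1,\dots,1)$. Let $\mathfrak I$ be the set of differential polynomials $F$ in $Y=(Y_1,\dots,Y_r)$, with coefficients in $\mathcal S$, such that $F(P)=0$. We show that $\mathfrak I=\{0\}$. Call an affine substitution $A$ with coefficients in $\mathcal S$ a \emph{symmetry} if $F\circ A\in\mathfrak I$ whenever $F\in\mathfrak I$. A composition of symmetries is a symmetry.

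\smallskip
\emph{A reflection.} Applying $\sigma$ to $F(P)=0$ and using \eqref{reflect} gives $F(\mathbf 1-P)=0$. So $\iota(Y):=\mathbf 1-Y$ is a symmetry.

\smallskip
\emph{Monodromy.} By \eqref{branch}, the $j$th component of $P$ continues analytically along every path that avoids $c_j:=-x_j/a_j$. Fix $c\in\{c_1,\dots,c_r\}$, $k\in\Z$ and $F\in\mathfrak I$. Choose a loop based at a large real point that avoids the $c_j$ and the poles of the coefficients of $F$, with winding number $k$ about $c$ and $0$ about every $c_j\ne c$.

Continuation along this loop leaves the coefficients unchanged. It replaces $P$ by $M_{c,k}P$, where $M_{c,k}$ is the diagonal matrix whose $j$th entry is $e^{2\pi ia_jkz}$ if $c_j=c$, and $1$ otherwise. So $F(M_{c,k}P)=0$. Thus $M_{c,k}$ and its inverse $M_{c,-k}$ are symmetries.

\smallskip
\emph{Translations.} Put $v_{c,k}:=M_{c,k}\mathbf 1-\mathbf 1$. Then
$$\big(M_{c,k}\circ\iota\circ M_{c,-k}\circ\iota\big)(Y)=Y+v_{c,k},$$
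so translation by $v_{c,k}$ is a symmetry, and so is its inverse.

Fix $F\in\mathfrak I$, of order at most $\ell$. It follows that $F(P+v)=0$ for every integer combination $v$ of the $v_{c,k}$. By analyticity, all these identities hold on a single half-line, on which $P$ and the coefficients of $F$ are analytic.

Let $z_0$ be an irrational point of that half-line. The \emph{jet} of a vector $v$ is $(v_j^{(l)}(z_0))_{1\le j\le r,\,0\le l\le\ell}$. We claim that the jets of the $v_{c,k}$ span $\C^{r(\ell+1)}$. Suppose that a linear form with coefficients $q_{jl}$ vanishes on all of them. Put $q_j(t)=\sum_lq_{jl}t^l$ and $\zeta_j=e^{2\pi ia_jz_0}$. For each $c$,
$$\sum_{j:\,c_j=c}q_j(2\pi ia_jk)\,\zeta_j^k=\sum_{j:\,c_j=c}q_j(0)\qquad(k\in\Z).$$
The $a_j$ in this sum are distinct, because the pairs $(a_j,x_j)$ are. As $z_0$ is irrational, the corresponding $\zeta_j$ are distinct and different from $1$. The sequences $k\mapsto k^l\zeta^k$, for distinct pairs $(l,\zeta)$ with $\zeta\ne0$, are linearly independent. Hence every $q_j$ is zero, which proves the claim.

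Choose a basis among these jets, and evaluate the coefficients of $F$ at $z_0$. The resulting polynomial on $\C^{r(\ell+1)}$ vanishes at the jet of $P$ plus every integer combination of the basis. It is therefore the zero polynomial. So the coefficients of $F$ vanish at every large irrational number, and $F=0$.
\end{proof}

\section{Proof of Theorem \ref{thmC}}

\subsection{A residue criterion.}

Let $T(s)$ be the tree function, defined by $T=se^T$. For admissible $x$, we have
\begin{equation}\label{gf}
\sum_{k\ge0}(x+k)^{k+p}\frac{s^k}{k!}=e^{xT}R_p(x;T),
\end{equation}
where $R_p(x;t)\in\R[t,(1-t)^{-1}]$, $R_0=1/(1-t)$, and $R_p$ is a polynomial in $t$ of degree less than $-p$ when $p<0$ \cite[Theorems 3.2.1 and 3.2.5]{GES}. Applying $x+s\,d/ds$ to \eqref{gf} and using $sT'=T/(1-T)$ gives
\begin{equation}\label{Rrec}
(1-t)R_{p+1}=xR_p+t\,\frac{dR_p}{dt}.
\end{equation}

Fix admissible parameters for $B_m$. Put $X=x_1+\dots+x_n$ and
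$$R(t):=(1-t)\prod_{j=1}^nR_{p_j}(x_j;t),\qquad\rho(m):=-\operatorname*{Res}_{t=1}\,t^{-m-1}e^{(m+X)(t-1)}R(t).$$
Note that $\rho$ is a polynomial in $m$.

\begin{lemma}\label{lemR}
There is a rational function $\mu$ such that, for all large $m$,
$$B_m=(m+X)^m\big(\rho(m)U_X(m)+\mu(m)\big).$$
Moreover, $B_m$ has a closed form if and only if $\rho$ is the zero polynomial.
\end{lemma}

We first derive the theorem from this lemma.

\begin{proof}[Proof of Theorem \ref{thmC}]
Substitute $t=1+u(w)$, with $u$ as in \eqref{change}. Then $t-1-\log t=w^2$ and $(1-t)\,dt/t=-2w\,dw$. Regard $f_{p,x}:=t^xR_p(x;t)$ as a Laurent series in $w$. We get
$$\rho(m)=2\,[w^{-2}]\,e^{(m+X)w^2}\prod_{j=1}^nf_{p_j,x_j}.$$
Hence $B_m$ has a closed form exactly when the even part of $\prod_jf_{p_j,x_j}$ has no pole at $w=0$.

By \eqref{Rrec},
$$f_{p+1,x}=Df_{p,x},\qquad D:=\frac t{1-t}\frac d{dt}=-\frac1{2w}\frac d{dw}.$$
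The operator $D$ preserves parity. It sends even power series to even power series, and it lowers the order of a nonzero odd Laurent series by exactly $2$. The series $f_{0,x}=t^x/(1-t)$ has a simple pole, and $f_{p,x}$ has no pole when $p<0$. It follows that, for every $p$, \emph{the even part of $f_{p,x}$ has no pole, and its odd part has order exactly $-2p-1$.}

(a) The even part of $f_{p,x}f_{q,y}$ is the product of the even parts plus the product of the odd parts. The first product has no pole. The second has order $-2(p+q+1)$, so it has a pole exactly when $p+q\ge0$.

(b) Each term in the even part of $\prod_jf_{p_j,x_j}$ contains an even number of odd parts. If $p_i+p_j<0$ for all $i\ne j$, then grouping these in pairs shows that there is no pole.

Conversely, suppose that $p_1+p_2\ge0$ and that $B_m$ always has a closed form. Then the coefficient of $w^{-2(p_1+p_2+1)}$ in $\prod_jf_{p_j,x_j}$ vanishes for all admissible $x_j$. This coefficient is linear in each factor and involves only finitely many coefficients of each. We claim that it still vanishes when the factors with $j\ge3$ are replaced, one at a time, by $1$.

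If $p<0$, then \eqref{gf} shows that $x^{-p}R_p(x;t)\to1$ coefficientwise as $x\to0$. These polynomials have bounded degree, so $x^{-p}f_{p,x}\to1$ coefficientwise.

If $p\ge0$, then $f_{p,x}=D^{p+1}(t^x/x)$ for $x\in\N$. The linear span of these series contains $D^{p+1}h(t)$ for every polynomial $h$. Since $u'(0)\ne0$, we can make $h(t)$ agree with $w^{2p+2}$ to any order, and $D^{p+1}w^{2p+2}$ is a nonzero constant.

This proves the claim. So the coefficient of $w^{-2(p_1+p_2+1)}$ in $f_{p_1,x_1}f_{p_2,x_2}$ vanishes, contrary to the proof of (a).

(c) Here $R=(1-t)^{1-n}$. Setting $v=1-t$ gives
\begin{equation}\label{charlier}
\rho(m)=[v^{n-2}]\,(1-v)^{-m-1}e^{-(m+X)v}.
\end{equation}
Thus $\rho(-1)=(1-X)^{n-2}/(n-2)!$, and $\rho=0$ forces $n\ge3$ and $X=1$. In that case $\rho(0)=\sum_{j=0}^{n-2}(-1)^j/j!$, which vanishes only for $n=3$. Conversely, for $n=3$ we have $\rho=1-X$.

(d) Let $\rho_k$ be the polynomial \eqref{charlier} with $n=k+1$ and $X=0$. By Lemma \ref{lemR}, $\xi_k-\rho_k\xi$ is a rational function of $m$ for large $m$. By Theorem \ref{thmA}, $\xi_l-c\,\xi_k$ has a closed form only if $\rho_l=c\rho_k$. Now $\rho_k(0)=1$ and $\rho_k(-1)=1/(k-1)!$. So $c=1$ and $(k-1)!=(l-1)!$, which means that $k=1$ and $l=2$. That case is \eqref{YLeq}.
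\end{proof}

\subsection{Proof of Lemma \ref{lemR}.}

\begin{proof}
Lagrange inversion gives $[s^m]\phi(T)=[t^m](1-t)e^{mt}\phi(t)$ for every power series $\phi$ \cite[(2.1.2)]{GES}. By \eqref{gf}, $B_m=(m+X)^m\Lambda(R)$, where
$$\Lambda(H):=\frac{m!}{(m+X)^m}\operatorname*{Res}_{t=0}\,t^{-m-1}e^{(m+X)t}H(t).$$
We have $\Lambda(t^k)=m(m-1)\cdots(m-k+1)/(m+X)^k$, which is rational in $m$. By \eqref{Usum}, $\Lambda(1/(1-t))=U_X(m)$.

For $k\ge1$, define $H_k$ by
$$t^{-m-1}e^{(m+X)t}H_k(t)=\frac d{dt}\big(t^{-m}e^{(m+X)t}(1-t)^{-k}\big).$$
Explicitly,
$$H_k=\frac k{(1-t)^{k+1}}+\frac{X-k}{(1-t)^k}-\frac{m+X}{(1-t)^{k-1}}.$$
A derivative has no residues, so subtracting a multiple of $H_k$ from $R$ changes neither $\Lambda(R)$ nor $\rho(m)$. Such subtractions reduce $R$ to $c(m)/(1-t)+h(m,t)$, where $c$ and $h$ are polynomials. Taking the residue at $t=1$ shows that $c=\rho$. Applying $\Lambda$ then gives the formula.

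If $\rho=0$, this formula is a closed form. If $\rho\ne0$, then a closed form for $B_m$ would give one for $U_X(m)$, contrary to Lemma \ref{lemU}.
\end{proof}

\section{Conclusion.}

The next theorem collects the consequences for the two sums in PAC-Bayes bounds.

\begin{theorem}
Neither $\xi$ nor $\xi_2$ agrees with a closed form at infinitely many integers, and neither is computed by a recursion as in Theorem \ref{thmB}.

Let $(a_1,b_1),\dots,(a_r,b_r)\in\N\times\Z$ be distinct. Suppose that a polynomial $F\in\cE[Y_1,\dots,Y_r,Z_1,\dots,Z_r]$ vanishes at
$$z=m,\qquad Y_j=\xi(a_jm+b_j),\qquad Z_j=\xi_2(a_jm+b_j)$$
for infinitely many $m$. Then $F$ lies in the ideal generated by the instances $Z_j-Y_j-(a_jz+b_j)$ of Lacasse's identity.
\end{theorem}

\begin{proof}
The first assertions follow from Theorems \ref{thmA} and \ref{thmB} and from \eqref{YLeq}. Modulo the ideal, $F$ is congruent to a polynomial in the $Y_j$ alone. That polynomial also vanishes for infinitely many $m$, so it is zero by Theorem \ref{thmA}.
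\end{proof}

\begin{remark}
The exponent in Theorem \ref{thmA} must depend on the closed form. Integrating the Taylor series of $u'$ in $U_0=zL(u')$ gives the classical expansion $\xi(m)\sim\sqrt{\pi m/2}+2/3+\cdots$ (see \cite{FGKP}), whose truncations achieve the error $O(m^{-N})$ for any prescribed $N$. Our proof gives no explicit value of $N$. It also does not treat $\Gamma$ at nonlinear arguments.
\end{remark}

\begin{remark}
The integer part cannot be added to the operations that define closed forms. This is an instance of a general phenomenon \cite{MAZ}, and here there is a short example. With $M=(m+1)^{m+1}$,
$$m^m\xi(m)=\big\lfloor m!\,M^me^{m/M}\big\rfloor\bmod(M-1).$$
To see this, expand the exponential. The terms of index greater than $m$ add up to at most $m^m/(M-1)<1$. The others add up to the integer $\sum_{j\le m}(m!/j!)\,m^jM^{m-j}$, which is congruent to $m^m\xi(m)$ modulo $M-1$ by \eqref{YLeq}. Finally, $m^m\xi(m)\le(m+1)m^m<M-1$.
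\end{remark}

\end{document}
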